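# LOCAL INPUT MIXING DELOCALIZES EVERY SPARSE AUTOENCODER AT A SHARP RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bijection of the inputs leaves the training distribution of a sparse autoencoder (SAE) unchanged, but it can change how many inputs are needed to explain each feature. A recent theorem exhibits one SAE, over a prime alphabet larger than the number $n$ of inputs, whose scope budget is multiplied by $r$ when each mixed coordinate reads $r$ inputs. We show that, asymptotically, this happens to every SAE. For uniform inputs over any alphabet we construct a random $r$-local bijection that uses no extra inputs and does not depend on the representation or the SAE. With high probability it transforms the optimal scope curve, up to vanishing error, by one rule: a scope of size $k$ now costs $n(1-(1-r/n)^k)$. The rule gives the factor $r$ below saturation and the largest possible curve at $r=n$. It holds at all budgets when $r$ is large, and at sublinear budgets per effective feature for every $r$. No $r$-local bijections impose an asymptotically larger cost on all SAEs, and the rule fails for fixed $r\ge2$ at linear budgets.

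## 1 INTRODUCTION

An SAE is trained on representation samples, whereas its features are explained in terms of inputs. Anonymous (2026) measures the size of such explanations by the optimal input scope curve, which records the activation variance that must be left out when the features share a budget of input dependencies. The main theorem of that paper gives two systems with the same representation distribution and the same SAE whose budgets differ by exactly a factor $r$.

That theorem concerns one family. The alphabet is a prime field with more than $n+1$ elements, the decoder is the identity, and the features are $n$ independent indicators that each read one input before mixing. The accompanying experiments use binary inputs and learned overcomplete SAEs, to which the theorem does not apply. This leaves open whether some other representation, width or architecture resists mixing.

General features raise two difficulties. A bijection must reuse its inputs, so the dependencies of different mixed coordinates overlap and can cancel. Scopes are also chosen after the bijection is known, so they can exploit every overlap and cancellation. We show that cancellation can be made negligible, and we determine the unavoidable loss from overlap.

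We prove the following.

- **A universal separation.** One distribution on $r$-local bijections changes the cost of a scope from $k$ to $n(1-(1-r/n)^k)$, for every representation and every frozen SAE (Theorem 1). The error bound does not depend on the alphabet, the width or the sparsity.
- **The full factor $r$.** Below saturation, every SAE suffers the factor $r$ (Corollary 1). For small scopes a linear map dilates the curve by exactly $r$, with an explicit additive error (Theorem 2).
- **Matching limits.** The cost in Theorem 1 is asymptotically the largest that holds for all SAEs, and its restriction on budgets cannot be removed (Propositions 1 and 2).

## 2 RELATED WORK

The scope curve and the question studied here are due to Anonymous (2026). Their separation is exact at finite $n$ for one family, and they show that its dictionary uniquely solves an exact sparse coding problem of width $n$. Our separation is asymptotic and covers every dictionary. It therefore needs no identification or description of SAE optima of the kind studied by Gribonval & Schnass (2010) and Dorrell (2026).

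Measure-preserving maps underlie the classical impossibility results for nonlinear ICA and disentanglement (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). Those results show that an equivalent entangled model exists. We determine how much approximate localization is lost when the map has bounded locality. Ro et al. (2026) and Lin et al. (2026) measure the contextual reach of trained SAE features empirically.

For a single feature, the scope curve is an $L^2$ form of approximate junta complexity. Blanc et al. (2023) prove a composition theorem for that measure when the inner functions read disjoint variables. Disjoint composition multiplies the number of inputs, so it is unavailable here. XOR substitution with reused variables is known from proof complexity (Razborov, 2016; Berkholz & Nordström, 2016), where the substitution need not preserve the input distribution.

Several ingredients of our proof are borrowed. The additive layer is a Feistel round (Feistel, 1973), analyzed in part by the unique-neighbor argument for expander codes (Sipser & Spielman, 1996). Lemma 1 uses the balanced allocations of Hajek (1990). The keyed block maps follow the idea of all-or-nothing transforms and their construction from seeded extractors (Rivest, 1997; Canetti et al., 2000). We prove the versions that we need.

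## 3 SCOPE CURVES UNDER INPUT MIXING

### 3.1 THE SCOPE CURVE OF A FROZEN SAE

Let $x$ be uniform on $\mathbb Z_q^n$, where $q\ge2$ is any integer. Let $h(x)$ be any representation, and let $z=\mathrm{Enc}\circ h=(z_1,\dots,z_m)$ be the activations of a frozen SAE. We use only that the $z_j$ are real functions, not all constant. Write

$$v_j=\operatorname{Var}(z_j),\qquad W=\sum_jv_j,\qquad m_z=\frac{W}{\max_jv_j}.$$

The *effective width* $m_z$ lies in $[1,m]$ and equals $m$ when the variances agree.

Following Anonymous (2026), an assignment $A=(A_1,\dots,A_m)$ of subsets of $[n]$ has omission

$$\Gamma_z(A)=\sum_j\mathbb E\big(z_j-\mathbb E[z_j\mid x_{A_j}]\big)^2 .$$

For real $B\ge0$, the scope curve and its inverse are

$$\mathcal L_z(B)=\min\Big\{\Gamma_z(A):\sum_j|A_j|\le B\Big\},\qquad \mathcal B_z(\tau)=\min\{B:\mathcal L_z(B)\le\tau\}.$$

### 3.2 LOCAL BIJECTIONS

A bijection $G$ of $\mathbb Z_q^n$ is *$r$-local* if each output coordinate depends on at most $r$ inputs. The representations $h$ and $h\circ G$ have the same distribution. The same SAE therefore has the same reconstruction error, sparsity and population objective on both. Its activations on the second are $z\circ G$.

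Let $\operatorname{dep}_G(U)$ be the set of inputs on which some output in $U$ depends. Composing the best predictor of each feature with $G$ gives

$$\Gamma_{z\circ G}\big(\operatorname{dep}_G(A_1),\dots,\operatorname{dep}_G(A_m)\big)\le\Gamma_z(A).\tag{1}$$

### 3.3 THE INFLATED SCOPE CURVE

The union of $k$ independent random $r$-subsets of $[n]$ has expected size

$$c(k)=n\Big(1-\big(1-\tfrac rn\big)^k\Big),\qquad c(0)=0 .$$

This function is nondecreasing, $c(1)=r$, and

$$(1-e^{-1})\min\{n,rk\}\le n\big(1-e^{-rk/n}\big)\le c(k)\le\min\{n,rk\},\qquad c(k)\ge rk\Big(1-\frac{rk}{2n}\Big).\tag{2}$$

**Definition 1** (Inflated scope curve). Set

$$\boxed{\mathcal L^{[r]}_z(B)=\min\Big\{\Gamma_z(A):\sum_jc(|A_j|)\le B\Big\},}$$

and define its inverse $\mathcal B_z^{[r]}$ as above. We call $\sum_jc(|A_j|)$ the *inflated cost* of $A$. This curve is computed from the unmixed system alone.

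## 4 UNIVERSAL SEPARATION WITH THE SAME FROZEN SAE

Our main result says that mixing realizes the inflated curve.

**Theorem 1** (Universal scope law). *There is an absolute constant $C_*$ with the following property. Let $0<\varepsilon<1$ and $\delta=(\varepsilon/C_*)^{C_*}$. Let $q\ge2$, $n\ge1/\delta$ and $1\le r\le n$. There is a distribution on $r$-local bijections $G$ of $\mathbb Z_q^n$, depending only on $(\varepsilon,q,n,r)$, such that for every representation and every frozen SAE, with probability at least $1-\varepsilon$,*

$$\boxed{\mathcal L_z^{[r]}\big((1+\varepsilon)B\big)-\varepsilon W\;\le\;\mathcal L_{z\circ G}(B)\;\le\;\mathcal L_z^{[r]}\big((1-\varepsilon)B\big)+\varepsilon W}\tag{3}$$

*simultaneously for all admissible budgets $B$. If $r\ge1/\delta$, every $B\ge0$ is admissible. Otherwise the admissible budgets are $0\le B\le\delta nm_z$.*

Three cases show the content of the law.

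1. For the indicator features $z_j=\mathbf 1[x_j=0]$, each of variance $v$, we have $\mathcal L_z^{[r]}(B)=v\,[n-\min\{n,\lfloor B/r\rfloor\}]$. This is the staircase of Anonymous (2026), now obtained asymptotically over every alphabet.
2. If every feature is a pure effect of $k$ inputs, then $\mathcal B_z^{[r]}=(c(k)/k)\,\mathcal B_z$. The factor is about $r$ when $rk\ll n$, and about $0.63\,r$ when $rk=n$ and $k$ is large.
3. If $r=n$ and $v_1\ge v_2\ge\cdots$, then $\mathcal L_z^{[n]}(B)=\sum_{j>\lfloor B/n\rfloor}v_j$ for every SAE. No system with these variances has a larger curve, since full scopes always achieve this value.

The theorem also covers trained SAEs. A learner that sees only independent representation samples has the same output distribution on $h$ and on $h\circ G$. By averaging, some fixed $G$ satisfies (3) with probability at least $1-\varepsilon$ over training. The learner need not reach an optimum, and the optimum need not be unique.

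Below saturation the law reduces to multiplication by $r$.

**Corollary 1** (Factor $r$ for every SAE). *Consider any sequence of alphabets, orders $r$, representations, SAEs and budgets with $n\to\infty$ and $B=o(nm_z)$. There are $r$-local bijections $G$ with*

$$\mathcal L_z\big((1+o(1))B/r\big)-o(W)\le\mathcal L_{z\circ G}(B)\le\mathcal L_z(B/r).$$

For smaller budgets, a linear map suffices and the slack in the budget disappears.

**Theorem 2** (Dilation by exactly $r$). *For every $q\ge2$, $1\le r\le n$, $a\ge1$, representation and frozen SAE, there is an $r$-local linear bijection $G$ such that*

$$\boxed{0\le\mathcal L_z(B/r)-\mathcal L_{z\circ G}(B)\le7\Big(\frac{r^2a^3}{n}\Big)^{1/5}W\qquad\text{for all }0\le B\le am_z.}$$

Some error is necessary. Take $q=r=2$ and $z_j=x_j$. Balanced functions of two bits are affine, and a square binary matrix with two ones in every row is singular. Hence some output of any $2$-local bijection reads a single input, and $\mathcal L_{z\circ G}(1)<W=\mathcal L_z(1/2)$.

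Appendix B proves Theorem 2. Appendix E proves Theorem 1 and Corollary 1. We next show that other local maps cannot do better in general.

## 5 LIMITS ON LOCAL MIXING

### 5.1 THE INFLATED COST IS SHARP

**Proposition 1** (Optimality). *Let $1\le r\le n$.*

1. *For every SAE, every $r$-local bijection $G$ and every $B$,*
$$\mathcal L_{z\circ G}(B)\le\min\big\{\mathcal L_z(B/r),\ \mathcal L_z^{[r]}\big((1-e^{-1})B\big)\big\}.$$
2. *For every $q\ge2$ and $1\le k<n$ there is an exactly reconstructing ReLU SAE, with features that are pure effects of order $k$, such that every $r$-local bijection satisfies*
$$\mathcal B_{z\circ G}(\tau)\le\frac{n}{n-k}\,\mathcal B_z^{[r]}(\tau)=\frac n{n-k}\cdot\frac{c(k)}k\,\mathcal B_z(\tau)\qquad\text{for all }\tau\ge0 .$$

By part 2, no universal law can improve $c(k)$ by a constant factor when $k=o(n)$. If $k=\Omega(n)$ and $r\to\infty$, then $c(k)=(1-o(1))n$ is already maximal. By part 1, even a bijection tailored to one SAE gains at most a factor $e/(e-1)$ over the inflated budget.

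### 5.2 THE BUDGET RESTRICTION IS NECESSARY

Theorem 1 excludes only the case of bounded $r$ with a budget of order $nm_z$ or larger. There the law is false.

**Proposition 2** (Failure at fixed order and linear budget). *Fix $r\ge2$, and take the single feature $z(x)=\sum_i\mathbf 1[x_i=0]$. There is $\varepsilon_r>0$ such that, for all large $n$, every $r$-local bijection violates the left inequality of (3) with $\varepsilon=\varepsilon_r$ at $B=(r-1)\lfloor n/r^2\rfloor+1$.*

This feature is indifferent to which $k$ mixed coordinates a scope reveals. The scope can therefore follow a chain of overlapping coordinates and pay only $(r-1)k+1$. Appendix F proves both propositions.

## 6 HOW THE MIXING MAPS WORK

Theorem 1 reduces to a statement about one feature. Call a real function $f$ *normalized* if $\mathbb Ef=0$ and $\mathbb Ef^2=1$. With $\|\cdot\|$ denoting the $L^2$ norm under the uniform probability measure, write

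$$\operatorname{ret}(f,A)=\big\|\mathbb E[f\mid x_A]\big\|^2,\qquad\rho_f(a)=\max_{|A|\le a}\operatorname{ret}(f,A).$$

**Proposition 3** (Single-feature estimates). *There are absolute constants $\eta_0,C_0>0$ such that the following holds whenever $\eta\le\eta_0$ is the reciprocal of a positive integer. Put*

$$k_*=\begin{cases}n,&r\ge\eta^{-33},\\ \lfloor\eta^7n/r^5\rfloor,&r<\eta^{-33}.\end{cases}$$

*There is a distribution on $r$-local bijections, depending only on $(\eta,q,n,r)$, such that for every integer $1\le k\le k_*$, every normalized $f$ and every $k$-set $U\subseteq[n]$,*

$$\mathbb E_G\Big[\rho_{f\circ G}\big((1-4\eta)c(k)\big)-\rho_f(k-1)\Big]_+\le C_0\eta,\tag{4}$$

$$\mathbb E_G\big[\,|\operatorname{dep}_G(U)|-c(k)\big]_+\le2\eta\,c(k).\tag{5}$$

The maximum over scopes in (4) is inside the expectation. To control it, we split the Fourier spectrum of $f$ in two. One part lives on a small set of coordinates, the *core*. Each remaining frequency is charged to a coordinate in its support, its *witness*, in such a way that no witness carries much variance. Random mixing has few collisions on the core, and no scope within budget covers many witnesses.

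For small $r$, it is enough to add $r-1$ random coordinates to almost every input. Near saturation such sums cancel on a constant fraction of the inputs when the alphabet is small. For large $r$ we therefore first permute blocks of inputs, using a few other inputs as a key. A scope then gains little from a block unless it contains nearly all of it. The additive layer draws on many different symbols of each block, so two sums can share a block without cancelling there. Appendices A to D give the details.

## 7 DISCUSSION AND CONCLUSION

No choice of dictionary, width or sparsity penalty protects an SAE from the separation found by Anonymous (2026). For large $n$, every system has a locally mixed counterpart with the same representation distribution whose scope curve is approximately the inflated curve throughout the admissible range. Excluding that counterpart requires input-level data or assumptions on the map from inputs to representations.

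The results assume uniform inputs over a common alphabet. The dependence of $\delta$ on $\varepsilon$ is polynomial but has a large exponent, which we did not optimize. Theorem 1 thus gives no numerical prediction for small designs, and it does not say how often trained networks mix their inputs in this way. The sharp law for fixed $r$ and linear budgets remains open.

## AI USE STATEMENT

The results and the text were produced by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. All results are proved below, using elementary Fourier analysis and the two concentration inequalities stated in Appendix A.

## A FOURIER SUPPORTS, CORES AND ADDITIVE LAYERS

Throughout, $\eta_0$ is sufficiently small and the constants in $O(\cdot)$ are absolute. We use two standard inequalities (Dubhashi & Panconesi, 2009).

- **Chernoff.** If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb EX\le\nu$, then $\Pr(X\ge u)\le(e\nu/u)^u$ for $u>0$.
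- **Azuma.** If $X-\mathbb EX$ is a sum of $M$ martingale differences bounded by $1$ in absolute value, then $\Pr(X\le\mathbb EX-u)\le e^{-u^2/(2M)}$ for $u>0$. Also $\operatorname{Var}X\le M$.

### A.1 THE SPECTRAL DISTRIBUTION

Expand a normalized $f$ in the characters $\chi_\xi(x)=e^{2\pi\mathrm i\,\xi\cdot x/q}$, $\xi\in\mathbb Z_q^n$. Then $\mu(\xi)=|\hat f(\xi)|^2$ is a probability distribution on nonzero frequencies. Write $S=S(\xi)=\{i:\xi_i\ne0\}$. Conditioning on $x_A$ keeps $\chi_\xi$ if $S\subseteq A$ and annihilates it otherwise. Thus, for any invertible linear map $\Lambda$,

$$\operatorname{ret}(f,A)=\mu(S\subseteq A),\qquad\operatorname{ret}(f\circ\Lambda,A)=\mu\big(S(\Lambda^{\mathsf T}\xi)\subseteq A\big).\tag{6}$$

**Lemma 1** (Core and witness). *For every $t\ge1$ there are a set $C\subseteq[n]$ with $|C|\le t$ and an extension of $\mu$ to pairs $(\xi,I)$ with $I\in S(\xi)$, such that almost surely $I\in C$ implies $S\subseteq C$, and*

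$$\ell_i:=\mu(I=i)\le1/t\qquad\text{for every }i\notin C .$$

*Proof.* The extensions with $I\in S$ form a nonempty compact set. Choose one that minimizes $\sum_i\ell_i^2$. If $\mu(\xi,i)>0$, then $\ell_{i'}\ge\ell_i$ for every $i'\in S(\xi)$. Otherwise, moving a little mass from $(\xi,i)$ to $(\xi,i')$ would lower the sum. Now take $C=\{i:\ell_i>1/t\}$ and use $\sum_i\ell_i=1$. ∎

The core and the witness depend only on $f$ and $t$. They are fixed before the random map is drawn.

### A.2 ADDITIVE LAYERS

Suppose some coordinates are declared *ordinary* and some of the others are declared *probes*. Give each coordinate $i$ a list of distinct probes, and define

$$(\Lambda u)_i=\begin{cases}u_i+\sum_{j\in\operatorname{list}(i)}u_j,&i\text{ ordinary},\\u_i,&\text{otherwise}.\end{cases}\tag{7}$$

The probes are unchanged, so $\Lambda$ is invertible over $\mathbb Z_q$. The vector $\Lambda^{\mathsf T}\xi$ agrees with $\xi$ off the probes. At a probe $j$,

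$$(\Lambda^{\mathsf T}\xi)_j=\xi_j+\sum_{i\text{ ordinary}:\ j\in\operatorname{list}(i)}\xi_i .\tag{8}$$

Call $i\in C$ *clean* if it is ordinary and its list is disjoint from $C$ and from the lists of all other members of $C$. By (8),

$$i\text{ clean and }i\in S(\xi)\subseteq C\quad\Longrightarrow\quad\{i\}\cup\operatorname{list}(i)\subseteq S(\Lambda^{\mathsf T}\xi).\tag{9}$$

We write $Z$ for the number of members of $C$ that are not clean.

## B LINEAR MIXING

### B.1 THE BASIC ESTIMATE

Fix an integer $p$ with $r\le p\le n$. Place the $n$ coordinates uniformly at random in $n$ positions, of which $p$ are probe positions and the rest are ordinary. Independently, each coordinate draws a uniform $(r-1)$-set of probe positions as its list. The map $\Lambda$ in (7) is then an $r$-local linear bijection.

**Lemma 2.** *For every normalized $f$ and $t\ge1$ there are nonnegative random variables $Y$ and $Z$, with $Z$ an integer, such that*

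$$\mathbb EY=\frac pn,\qquad\mathbb EZ\le t\Big(\frac pn+\frac{2tr^2}p\Big),$$

*and for all $A\subseteq[n]$,*

$$\operatorname{ret}(f\circ\Lambda,A)\le\rho_f\big(|A|/r+Z\big)+|A|/t+Y .$$

*Proof.* Apply Lemma 1 and put $Y=\mu(I\text{ is a probe})$. Each coordinate is a probe with probability $p/n$. For $i\ne i'$, the list of $i$ contains $i'$ with probability at most $r/n\le r^2/p$, and it meets the list of $i'$ with probability at most $r^2/p$. This gives both expectation statements.

Consider the event $S(\Lambda^{\mathsf T}\xi)\subseteq A$ in (6). On this event an ordinary witness lies in $A$. The part with $I\notin C$ therefore has mass at most $Y+|A|/t$.

On the remaining part, $S\subseteq C$. Let $U$ be the union of the supports $S(\xi)\subseteq C$ for which $S(\Lambda^{\mathsf T}\xi)\subseteq A$. This part has mass at most $\mu(S\subseteq U)\le\rho_f(|U|)$. By (9), the clean members of $U$ place disjoint sets of $r$ inputs in $A$. Hence $|U|\le|A|/r+Z$. ∎

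### B.2 PROOF OF THEOREM 2

The left inequality follows from (1) for every $r$-local bijection. Put $\gamma=(r^2a^3/n)^{1/5}$. If $\gamma\ge1/7$, the identity map satisfies the right inequality.

Otherwise take $t=a/\gamma\ge1$ and $p=\lceil r\sqrt{nt}\,\rceil$. Since $rt^{3/2}/\sqrt n=\gamma$, we have $tp/n\le2\gamma$ and $2t^2r^2/p\le2\gamma$. In particular $r\le p\le n$.

Discard constant features, and apply Lemma 2 to each $f_j=(z_j-\mathbb Ez_j)/\sqrt{v_j}$. Then $\mathbb EY_j\le2\gamma$ and $\Pr(Z_j\ge1)\le4\gamma$. Some realization $G=\Lambda$ therefore satisfies

$$\sum_jv_j\big(Y_j+\mathbf 1[Z_j\ge1]\big)\le6\gamma W .$$

If $\sum_j|A_j|\le B\le am_z$, then $\sum_jv_j|A_j|/t\le aW/t=\gamma W$. Consequently

$$\Gamma_{z\circ G}(A)=\sum_jv_j\big(1-\operatorname{ret}(f_j\circ G,A_j)\big)\ge\sum_jv_j\big(1-\rho_{f_j}(|A_j|/r)\big)-7\gamma W\ge\mathcal L_z(B/r)-7\gamma W .\qquad∎$$

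### B.3 PROOF OF PROPOSITION 3 FOR $r<\eta^{-33}$

We may assume $k_*\ge1$. Take $p=\lfloor\eta^3n/r\rfloor$ and $G=\Lambda$. Then $r\le p\le n$ and $p\ge\eta^3n/(2r)$.

For $k\le k_*$, apply Lemma 2 with $t=rk/\eta$. This gives

$$\mathbb EZ\le\frac{rk}\eta\Big(\frac{\eta^3}r+\frac{4r^4k}{\eta^4n}\Big)\le5\eta^2k,$$

so $Z\le\eta k$ except with probability $5\eta$. When $Z\le\eta k$, every $A$ with $|A|\le(1-4\eta)c(k)\le(1-4\eta)rk$ has $|A|/r+Z<k$. Hence

$$\operatorname{ret}(f\circ G,A)\le\rho_f(k-1)+\eta+Y .$$

Since $\mathbb EY\le\eta^3$, this proves (4). For (5), use $|\operatorname{dep}_G(U)|\le rk$, $rk/n\le\eta^7$ and the last inequality in (2). ∎

## C KEYED BLOCK PERMUTATIONS

Let $\Pi_O$ denote averaging over the coordinates in $O$. A function is *centered* if its mean is zero.

**Lemma 3.** *Let $b\ge\eta^{-24}$ and $M\ge q^{3b}$. There is a distribution on families $(\sigma_\kappa)_{\kappa\in[M]}$ of permutations of $\mathbb Z_q^b$ with the following properties. Here $F$ ranges over centered real functions on $\mathbb Z_q^b$, and $O$ over subsets of $[b]$ with $|O|\ge\eta b$.*

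1. *Every family in the support satisfies $\frac1M\sum_\kappa\|\Pi_O(F\circ\sigma_\kappa)\|^2\le\eta\|F\|^2$ for all $F$ and $O$.*
2. *For each fixed $F$ and $\kappa$, $\ \mathbb E\max_O\|\Pi_O(F\circ\sigma_\kappa)\|^2\le\eta^6\|F\|^2$.*

*Proof.* Put $Q=q^b$. Start with independent uniform permutations. We show that property 1 holds with probability at least $1/2$, and then condition on it.

*Property 1.* On centered functions, $F\mapsto\|\Pi_O(F\circ\sigma)\|^2$ is the quadratic form of an orthogonal projection $H_\sigma$ of rank $q^{b-|O|}-1$. The mean of $H_\sigma$ commutes with all permutations, so it is a scalar on centered functions. Taking traces shows that the scalar is

$$\frac{q^{b-|O|}-1}{Q-1}\le2^{-\eta b}\le\frac\eta2 .$$

The expected squared Frobenius distance of $\frac1M\sum_\kappa H_{\sigma_\kappa}$ from its mean is at most $Q/M$. By Markov's inequality and a union bound over $O$, property 1 fails with probability at most

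$$2^b\cdot\frac{4Q}{\eta^2M}\le\frac{4\cdot2^{-b}}{\eta^2}\le\frac12 .$$

*Property 2.* Let $\|F\|=1$, let $\sigma$ be uniform, and put $g=F\circ\sigma$. Character orthogonality gives

$$\sum_\omega|\hat g(\omega)|^4=\mathbb E_{x,y,y'}\,g(x)\,g(x+y)\,g(x+y')\,g(x+y+y').$$

We bound the expectation over $\sigma$ of the product in three cases.

- If $y=y'=0$, it equals $\mathbb EF^4\le Q$. This case has probability $Q^{-2}$.
- Any other coincidence among the four points requires $y=0$, $y'=0$ or $y=\pm y'$, which has probability at most $4/Q$. The multiplicities are then $(2,2)$ or $(2,1,1)$. By the AM–GM inequality, the expectation is at most the mean of $F(u)^2F(u')^2$ over distinct $u,u'$. This is at most $Q/(Q-1)\le2$.
- Suppose the four points are distinct. Since $\sum_uF(u)=0$ and $\sum_uF(u)^2=Q$, the sum of $F(u_1)F(u_2)F(u_3)F(u_4)$ over distinct quadruples is $3Q^2-6\sum_uF(u)^4$. The expectation is thus at most $3Q^2/[Q(Q-1)(Q-2)(Q-3)]\le1/Q$.

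Hence $\mathbb E\sum_\omega|\hat g(\omega)|^4\le10/Q$. At most $2^{-\eta b}Q$ frequencies vanish on $O$, so Cauchy–Schwarz gives

$$\max_O\|\Pi_Og\|^2\le\Big(2^{-\eta b}Q\sum_\omega|\hat g(\omega)|^4\Big)^{1/2}.$$

The right side has expectation at most $(10\cdot2^{-\eta b})^{1/2}\le\eta^6/2$. Conditioning on property 1 at most doubles it. ∎

## D PROOF OF PROPOSITION 3 FOR $r\ge\eta^{-33}$

### D.1 THE MAP

Set

$$d=\eta^{-8},\qquad s=\eta^{-18},\qquad b=\Big\lfloor\frac r{d+5}\Big\rfloor\ge\eta^{-24},\qquad L=\Big\lfloor\frac nb\Big\rfloor-3\ge d .$$

Make the following three choices independently.

1. **Positions.** Place the coordinates uniformly at random in $n$ positions. These form $L$ blocks of size $b$ and a *key* $K$ with $3b\le|K|<4b$. Each block has $s$ probe positions, and its other positions are ordinary.
2. **Lists.** Each coordinate $i$ independently draws a uniform $d$-set $N_i\subseteq[L]$ of blocks. In each of these blocks it independently draws a uniform probe position. The $d$ chosen probes form its list.
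3. **Permutations.** Each block $\beta$ draws a family $(\sigma_{\beta,\kappa})_{\kappa\in\mathbb Z_q^K}$ from Lemma 3.

Let $\Lambda$ be the additive layer (7), and define

$$\Phi(x)_K=x_K,\qquad\Phi(x)_\beta=\sigma_{\beta,x_K}(x_\beta),\qquad G=\Lambda\circ\Phi .$$

Both factors are bijections. Each output of $G$ reads at most the key and $d+1$ blocks, hence at most $(d+5)b\le r$ inputs.

A fixed coordinate fails to be ordinary with probability

$$\alpha\le4b/n+s/b\le2\eta^6 .$$

For a $k$-set $U$, the set $N(U)=\bigcup_{i\in U}N_i$ has expected size

$$\varphi(k)=L\big(1-(1-d/L)^k\big).$$

We have $r-6b\le db\le r-5b$, $\ n-4b\le Lb\le n$ and $b\le r/d$. It follows that $(1-6/d)\,r/n\le d/L\le r/n$ and $Lb\ge(1-4/d)n$. Since $y\mapsto1-(1-y)^k$ is increasing and concave on $[0,1]$ and vanishes at $0$,

$$(1-\eta)\,c(k)\le(1-10/d)\,c(k)\le b\varphi(k)\le c(k).\tag{10}$$

Put $w=\lceil n/(\eta r)\rceil\le2n/(\eta r)\le n$. For $k\le w$, (2) and its analogue for $\varphi$ give

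$$\frac{dk}L\le\frac{rk}n\le\frac2\eta,\qquad\frac{\eta dk}4\le\varphi(k)\le dk,\qquad c(k)\ge\frac{\eta rk}4 .\tag{11}$$

Also $c(w)\ge(1-e^{-1/\eta})n\ge(1-\eta)n$.

Finally, reveal the $dk$ blocks drawn by $U$ one at a time. Two possible values of the next draw can be coupled by exchanging them in the rest of the same list. This replaces at most one element of that list's block set, so it changes $|N(U)|$ by at most $1$. Azuma's inequality therefore applies:

$$\Pr\big(|N(U)|\le\varphi(k)-u\big)\le e^{-u^2/(2dk)},\qquad\operatorname{Var}|N(U)|\le dk .\tag{12}$$

### D.2 SCOPES MADE OF WHOLE BLOCKS

Fix a normalized $f$ with spectral distribution $\mu$. Let $T(\xi)$ be the set of blocks on which $\Lambda^{\mathsf T}\xi$ is not identically zero.

We use the following observation twice. Suppose $i\in S(\xi)$ is ordinary and $\beta\in N_i$. Condition on every choice except the probe that $i$ draws in $\beta$. By (8), the restriction of $\Lambda^{\mathsf T}\xi$ to $\beta$ is a fixed vector plus $\xi_i$ at the drawn probe. The $s$ possible results are distinct, so

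$$\beta\notin T(\xi)\quad\text{with conditional probability at most }1/s .\tag{13}$$

**Lemma 4.** *For $1\le k\le w$,*

$$\mathbb E\Big[\max_{J\subseteq[L],\ |J|\le(1-\eta)\varphi(k)}\mu\big(T(\xi)\subseteq J\big)-\rho_f(k-1)\Big]_+=O(\eta).$$

*Proof.* By monotonicity it suffices to consider $|J|=j:=\lfloor(1-\eta)\varphi(k)\rfloor$, which is positive because $\varphi(k)\ge d$. Put $\theta=j/L\le1-\eta$. Apply Lemma 1 with $t=k/\eta^3$. Call a pair $(\xi,I)$ *bad* if $N_I\not\subseteq T(\xi)$. Then

$$\mu(T\subseteq J)\le\mu(\text{bad})+X_J+\mu(S\subseteq C,\ T\subseteq J),\qquad X_J=\sum_{i\notin C}\ell_i\,\mathbf 1[N_i\subseteq J].\tag{14}$$

*Bad pairs.* By (13), $\mathbb E\,\mu(\text{bad})\le\alpha+d/s\le\eta$.

*Witnesses outside the core.* For fixed $J$, the variable $tX_J$ is a sum of independent $[0,1]$-valued variables. Its mean is at most $t\theta^d$, since $\Pr(N_i\subseteq J)\le\theta^d$. Because $\theta^{d/2}\le e^{-\eta d/2}\le\eta/e$, Chernoff's inequality gives

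$$\Pr(X_J\ge\eta)\le(e\theta^d/\eta)^{k/\eta^2}\le\theta^{dk/(2\eta^2)} .$$

Using $j\le dk$ and $e\le\theta^{-1/\eta}$, the number of sets $J$ is at most $(e/\theta)^j\le\theta^{-2dk/\eta}$. The product of these two bounds is at most $\theta^{dk}\le\eta$. As $X_J\le1$, we obtain $\mathbb E\max_JX_J\le2\eta$.

*The core.* For $i\ne i'$, the list of $i$ contains $i'$ with probability $d/n\le d^2/(Ls)$. It meets the list of $i'$ with probability at most $d^2/(Ls)$. By (11), a member of $C$ fails to be clean with probability at most

$$\alpha+\frac{2td^2}{Ls}\le\alpha+\frac{4d}{\eta^4s}\le6\eta^6 .$$

Thus $\mathbb EZ\le6\eta^3k$, and $Z<\eta^2k/8$ except with probability $48\eta$. By (12), all $k$-sets $U\subseteq C$ satisfy $|N(U)|>\varphi(k)-\eta^2dk/8$, except with probability at most

$$2^t\exp(-\eta^4dk/128)\le\exp\big(k(\eta^{-3}-\eta^{-4}/128)\big)\le\eta .$$

Assume both events hold. Suppose that $\mu(S\subseteq C,\ T\subseteq J)>\rho_f(k-1)$ for some $J$ of size $j$. By (6), the supports of the frequencies in this event have a union of size at least $k$. Choose a $k$-set $U$ in that union. By (9), every clean $i\in U$ has $N_i\subseteq J$. Therefore

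$$|J|\ge|N(U)|-dZ>\varphi(k)-\eta^2dk/4\ge(1-\eta)\varphi(k),$$

where the last step uses (11). This contradicts $|J|=j$.

So, except with probability $49\eta$, the last term of (14) is at most $\rho_f(k-1)$ for all $J$ of size $j$. Adding the three estimates proves the lemma. ∎

### D.3 ARBITRARY SCOPES

Let $k\le w$ and $|A|\le(1-3\eta)c(k)$. Let

$$J(A)=\{\beta:|\beta\setminus A|<\eta b\}$$

be the set of blocks that $A$ nearly contains. By (10),

$$|J(A)|\le\frac{|A|}{(1-\eta)b}\le\frac{1-3\eta}{(1-\eta)^2}\,\varphi(k)\le(1-\eta)\varphi(k)\le(1-\eta)L .\tag{15}$$

Split $f=f_0+f_1+f_2$ into real orthogonal parts according to the supports of the frequencies:

- $f_0$ has $|S|\le w$ and $S\cap K=\varnothing$;
- $f_1$ has $|S|\le w$ and $S\cap K\ne\varnothing$;
- $f_2$ has $|S|>w$.

**The part $f_0$.** The function $g=f_0\circ\Lambda$ does not depend on the key, because $\Lambda^{\mathsf T}\xi$ agrees with $\xi$ on $K$. Write $g=\sum_{T\subseteq[L]}g_T$, where $g_T$ collects the frequencies that are nonzero on exactly the blocks in $T$.

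For each value of the key, $g_T\circ\Phi$ depends only on the blocks in $T$ and has mean zero over each of them. Conditioning on $x_{A\cup K}$ preserves both properties. The functions $\mathbb E[g_T\circ\Phi\mid x_{A\cup K}]$ are therefore orthogonal.

If $T\not\subseteq J(A)$, choose $\beta\in T\setminus J(A)$ and put $O=\beta\setminus A$. For each key, change variables from $x_{\beta'}$ to $\Phi(x)_{\beta'}$ in all blocks $\beta'\ne\beta$. With these variables fixed, $g_T$ is a centered function of block $\beta$, and it is the same function for every key. Lemma 3(1) gives

$$\operatorname{ret}(g_T\circ\Phi,A\cup K)\le\|\Pi_O(g_T\circ\Phi)\|^2\le\eta\|g_T\|^2 .$$

For $T\subseteq J(A)$ use the bound $\|g_T\|^2$. Summing over $T$ yields

$$\operatorname{ret}(f_0\circ G,A)\le\operatorname{ret}(f_0\circ G,A\cup K)\le\mu\big(T(\xi)\subseteq J(A)\big)+\eta .\tag{16}$$

**The part $f_1$.** A fixed support of size at most $w$ meets $K$ with probability at most $w|K|/n\le8b/(\eta r)$. Thus

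$$\mathbb E\|f_1\|^2\le8\eta^7 .\tag{17}$$

**The part $f_2$.** Put $g'=f_2\circ\Lambda$. For each block $\beta$ define

$$Y_\beta=\max_{O\subseteq\beta,\ |O|\ge\eta b}\|\Pi_O(g'\circ\Phi)\|^2 .$$

The function $(\Pi_\beta g')\circ\Phi$ does not depend on $x_\beta$, whereas $(g'-\Pi_\beta g')\circ\Phi$ has mean zero over $x_\beta$. Hence

$$\|\Pi_O(g'\circ\Phi)\|^2=\|\Pi_\beta g'\|^2+\big\|\Pi_O\big((g'-\Pi_\beta g')\circ\Phi\big)\big\|^2 .$$

In the last term, change variables in the other blocks as before. Bound the maximum over $O$ by moving it inside the average over the key and those blocks. Given $\Lambda$, each resulting function of block $\beta$ is centered and independent of the permutations. By Lemma 3(2), the maximum over $O$ of the last term has expectation at most $\eta^6$.

The first term equals $\mu(|S|>w,\ \beta\notin T(\xi))$. Fix $\xi$ with $|S|>w$. By Markov's inequality, at least half of $S$ is ordinary except with probability $2\alpha$. In that case, the probability that no ordinary $i\in S$ has $\beta\in N_i$ is at most $(1-d/L)^{w/2}\le e^{-1/(4\eta)}$. If some such $i$ exists, (13) applies. Altogether,

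$$\mathbb EY_\beta\le2\alpha+e^{-1/(4\eta)}+1/s+\eta^6=O(\eta^6).$$

For every $\beta\notin J(A)$ we have $\operatorname{ret}(f_2\circ G,A)\le Y_\beta$. By (15) there are at least $\eta L$ such blocks. So

$$\operatorname{ret}(f_2\circ G,A)\le Y:=\frac1{\eta L}\sum_\beta Y_\beta,\qquad\mathbb EY=O(\eta^5).\tag{18}$$

The variable $Y$ does not depend on $A$.

**Proof of (4).** Both $\operatorname{ret}(f\circ G,A)$ and $\operatorname{ret}(f_0\circ G,A)$ are at most $1$. By the triangle inequality their square roots differ by at most $\|f_1\|+\sqrt Y$. With (16), this gives

$$\operatorname{ret}(f\circ G,A)\le\mu\big(T(\xi)\subseteq J(A)\big)+\eta+2\|f_1\|+2\sqrt Y$$

for all $A$ with $|A|\le(1-3\eta)c(k)$. Lemma 4, (15), (17) and (18) now show that

$$\mathbb E\big[\rho_{f\circ G}\big((1-3\eta)c(k)\big)-\rho_f(k-1)\big]_+=O(\eta)\qquad(k\le w).$$

This implies (4) for $k\le w$. For $k>w$, use the case $k=w$ together with $(1-4\eta)c(k)\le(1-4\eta)n\le(1-3\eta)c(w)$ and $\rho_f(k-1)\ge\rho_f(w-1)$.

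**Proof of (5).** For a $k$-set $U$,

$$|\operatorname{dep}_G(U)|\le|K|+bk+b|N(U)|\le5bk+b|N(U)| .$$

If $k\le w$, then (10), (11) and (12) bound the left side of (5) by

$$5bk+b\sqrt{dk}\le(5\eta^8+\eta^4)\,rk\le\eta\,c(k).$$

If $k>w$, it is at most $n-c(k)\le\eta n\le2\eta\,c(k)$. This completes the proof of Proposition 3. ∎

## E PROOF OF THE UNIVERSAL SCOPE LAW

### E.1 PROOF OF THEOREM 1

Take $1/\eta=\lceil C_1\varepsilon^{-4}\rceil$ for a large absolute constant $C_1$. Decreasing $\delta$ weakens the theorem, so it suffices to prove it with $\delta=\eta^{173}$. Draw $G$ from Proposition 3. Discard constant features and put $f_j=(z_j-\mathbb Ez_j)/\sqrt{v_j}$.

**Large scopes.** Suppose $k_*<n$. Then $r<\eta^{-33}$, so admissible budgets satisfy $B\le\delta nm_z$. Moreover $k_*\ge\lfloor\delta n/\eta\rfloor\ge\delta n/(2\eta)$, and (2) gives $c(k_*)\ge\delta n/(4\eta)$. At most $8\eta m_z$ features can each receive $c(k_*)/2$ units of such a budget. Therefore:

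> $(\ast)$ If $k_*<n$ and an admissible budget is divided among the features, those receiving at least $c(k_*)/2$ have total variance at most $8\eta W$.

**Lower bound.** Define

$$\Delta_j=\max_{1\le k\le k_*}\big[\rho_{f_j\circ G}\big((1-4\eta)c(k)\big)-\rho_{f_j}(k-1)\big]_+ .$$

Group the integers $k$ by the value of $\lfloor\rho_{f_j}(k-1)/\sqrt\eta\rfloor$. There are at most $2/\sqrt\eta$ groups, and they do not depend on $G$. By monotonicity, the bracket at $k$ exceeds the bracket at the largest member of its group by at most $\sqrt\eta$. So (4) gives $\mathbb E\Delta_j=O(\sqrt\eta)$. By Markov's inequality,

$$\sum_jv_j\Delta_j\le\varepsilon W/2$$

except with probability $O(\sqrt\eta/\varepsilon)\le\varepsilon/2$. Assume this inequality holds.

Let $B$ be admissible and $\sum_j|A_j|\le B$. Let $k_j$ be the largest $k\in\{0,\dots,k_*\}$ with $(1-4\eta)c(k)\le|A_j|$. Then

$$\operatorname{ret}(f_j\circ G,A_j)\le\rho_{f_j}(k_j)+\Delta_j$$

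whenever $k_j<k_*$, by the definition of $\Delta_j$ at $k_j+1$. The same bound is trivial when $k_j=n$. The remaining features have $k_j=k_*<n$, so their total variance is at most $8\eta W$ by $(\ast)$. Finally, $\sum_jc(k_j)\le B/(1-4\eta)\le(1+\varepsilon)B$. Hence

$$\Gamma_{z\circ G}(A)\ge\sum_jv_j\big(1-\rho_{f_j}(k_j)\big)-\frac{\varepsilon W}2-8\eta W\ge\mathcal L_z^{[r]}\big((1+\varepsilon)B\big)-\varepsilon W .$$

**Upper bound.** Group the assignments whose inflated cost is admissible by the value of $\lfloor2\Gamma_z(A)/(\varepsilon W)\rfloor$. There are at most $3/\varepsilon$ groups. From each group choose an assignment of least inflated cost, and replace its scopes of size greater than $k_*$ by empty sets. By $(\ast)$, this raises its omission by at most $8\eta W$. Call the results *representatives*. They do not depend on $G$.

By (5) and Markov's inequality, a given representative $A'$ satisfies

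$$\sum_j|\operatorname{dep}_G(A_j')|\le(1+\varepsilon)\sum_jc(|A_j'|)$$

except with probability $2\eta/\varepsilon$. All representatives satisfy it except with probability $6\eta/\varepsilon^2\le\varepsilon/2$. Assume that they do.

For admissible $B$, take an assignment attaining $\mathcal L_z^{[r]}((1-\varepsilon)B)$, and let $A'$ be the representative of its group. The scopes $\operatorname{dep}_G(A'_j)$ have total size at most $(1+\varepsilon)(1-\varepsilon)B\le B$. By (1),

$$\mathcal L_{z\circ G}(B)\le\Gamma_z(A')\le\mathcal L_z^{[r]}\big((1-\varepsilon)B\big)+\frac{\varepsilon W}2+8\eta W .$$

Since $8\eta\le\varepsilon/2$, both inequalities of (3) hold for all admissible $B$ with probability at least $1-\varepsilon$. ∎

### E.2 PROOF OF COROLLARY 1

The upper bound follows from (1). For the lower bound, fix $\varepsilon$. For large $n$, Theorem 1 applies and $B$ is admissible.

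Take an assignment attaining $\mathcal L_z^{[r]}((1+\varepsilon)B)$, and empty every scope with $r|A_j|>\varepsilon n$. By (2), each such scope has inflated cost at least $\varepsilon n/2$. The omission therefore rises by at most $4BW/(\varepsilon nm_z)=o(W)$. Each remaining scope has $c(|A_j|)\ge(1-\varepsilon/2)\,r|A_j|$. For $G$ satisfying (3) we obtain

$$\mathcal L_{z\circ G}(B)\ge\mathcal L_z\Big(\frac{1+\varepsilon}{1-\varepsilon/2}\cdot\frac Br\Big)-\varepsilon W-o(W).$$

Let $\varepsilon\to0$ sufficiently slowly. ∎

## F PROOFS OF THE LIMITS ON LOCAL MIXING

### F.1 PROOF OF PROPOSITION 1

Part 1 follows from (1), (2) and $|\operatorname{dep}_G(U)|\le\min\{n,r|U|\}$.

For part 2, take one feature $z_U(x)=\mathbf 1[\sum_{i\in U}x_i=0]$ for each $k$-set $U$. Let $h=z$, with encoder $\mathrm{ReLU}$ and the identity decoder. Reconstruction is exact. A scope retains all the variance of $z_U$ if it contains $U$, and none otherwise. The variances are equal, so tolerance $\tau$ requires retaining some number $u$ of features, and any $u$ will do. Hence $\mathcal B_z(\tau)=ku$ and $\mathcal B_z^{[r]}(\tau)=c(k)u$.

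Fix $G$, and let $d_i$ be the number of outputs that depend on input $i$. Then $\sum_id_i\le rn$. For a uniform $k$-set $U$,

$$\Pr\big(i\in\operatorname{dep}_G(U)\big)=1-\prod_{l=0}^{k-1}\Big(1-\frac{d_i}{n-l}\Big)_+\le\psi\Big(\frac{d_i}{n-k}\Big),\qquad\psi(y)=1-(1-y)_+^k .$$

The function $\psi$ is nondecreasing and concave on $[0,\infty)$, with $\psi(0)=0$. Therefore

$$\mathbb E|\operatorname{dep}_G(U)|\le n\,\psi\Big(\frac r{n-k}\Big)\le\frac n{n-k}\,c(k).$$

Retaining the $u$ features with the smallest $|\operatorname{dep}_G(U)|$ costs at most $u$ times this average. ∎

### F.2 PROOF OF PROPOSITION 2

Join each output of $G$ to the inputs on which it depends. In a connected component of this bipartite graph, the outputs are jointly uniform and are determined by the inputs. Each component thus has at least as many inputs as outputs. The totals are equal, so equality holds in every component.

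Let $k=\lfloor n/r^2\rfloor$. Select all outputs of successive components until the next component would bring the count above $k$. Complete the selection within that component, one output at a time, so that each output after the first shares an input with an earlier one. The resulting $k$-set $U$ has $|\operatorname{dep}_G(U)|\le(r-1)k+1=B$. Any $k$ coordinates retain a fraction $k/n$ of the variance of $z$. By (1),

$$\mathcal L_{z\circ G}(B)/W\le1-r^{-2}+o(1).$$

On the other hand, $c(k')\le(1+\varepsilon)B$ and (2) imply $k'/n\le-\frac1r\ln(1-(1+\varepsilon)B/n)$. Hence

$$\mathcal L_z^{[r]}\big((1+\varepsilon)B\big)/W\ge1+\frac1r\ln\Big(1-(1+\varepsilon)\frac{r-1}{r^2}\Big)-o(1).$$

The inequality $-\ln(1-y)\le y/(1-y)$ gives

$$-\frac1r\ln\Big(1-\frac{r-1}{r^2}\Big)\le\frac{r-1}{r(r^2-r+1)}<\frac1{r^2}.$$

By continuity, the left inequality of (3) fails for some $\varepsilon_r>0$ and all large $n$. ∎
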